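# A short proof of consistency for robust covariate-specific ROC curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianco and Boente (2023) showed that their robust estimator of the conditional ROC curve is strongly and uniformly consistent under a functional partial linear model. A shorter, self-contained proof is given. The assumptions are theirs: continuous error distributions, a positive error density in the healthy population, strongly consistent scale and pointwise regression estimators, and strongly uniformly consistent estimators of the error distributions. Most of the original work lies in verifying the last condition for weighted residual distributions with diverging cut-offs, when the fit uses nonrandom bases of dimension $o(n)$. This result is also proved in full, by an elementary count that needs no covering numbers or exponential tail inequalities.

*MSC:* 62F35, 62G35

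*Keywords:* Consistency; Functional covariates; Residual empirical distribution; ROC curves

## 1. Introduction

The Receiver Operating Characteristic (ROC) curve describes how well a continuous marker separates diseased from healthy subjects as the decision threshold moves. This ability often depends on covariates, see Pepe (2003). The induced methodology accounts for them by fitting a regression model in each population and building the curve from the two fits and their residuals. Inácio et al. (2012) carried this method over to functional covariates.

To resist outliers, Bianco et al. (2022) combined robust fits with a residual distribution weighted in the manner of Gervini and Yohai (2002). Bianco and Boente (2023) extended the procedure to functional partial linear models. Their consistency result has two parts. Their Theorem 1 derives consistency of the ROC curve from that of its components, and their Proposition 1 proves consistency of the delicate component, the weighted residual distribution. We reprove both at full strength.

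For the theorem, they refer to the argument of Bianco et al. (2022), which reappears in Bianco et al. (2024). That argument obtains convergence at each point of the curve from the continuity of quantile functionals, and then uniformity from a lemma on monotone functions. We use one deterministic inequality and neither of these auxiliary results.

The larger saving concerns the proposition. The original proof establishes a uniform law of large numbers for products of weights and indicators. It relies on Vapnik–Chervonenkis (VC) indices, their permanence properties and the covering number bounds in van der Vaart and Wellner (1996). Two bias terms are then studied, and continuous and hard-rejection weights require separate arguments. We observe that it suffices to show that *the fit is poor at only a vanishing fraction of the design points*. This concerns a single random set of small probability and follows from a short count. The residuals and the weights then take one inequality each.

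Section 2 fixes the notation. Section 3 states the results and relates the arguments to earlier work, and Section 4 contains some final comments. The proofs are in the Appendix.

## 2. The ROC curve with covariates

Let $j=D,H$ label the diseased and healthy populations. The marker $Y_j$ and the covariate $\mathbf X_j$ satisfy

$$Y_j=\mu_{0,j}(\mathbf X_j)+\sigma_{0,j}\,\epsilon_j, \tag{1}$$

where $\sigma_{0,j}>0$ and the error $\epsilon_j\sim G_j$ is independent of $\mathbf X_j$. For a distribution function $F$, write $F^{-1}(u)=\inf\{s:F(s)\ge u\}$. The conditional ROC curve is

$$\mathrm{ROC}_{\mathbf x}(p)=1-G_D\big(a_{\mathbf x}+b_0\,G_H^{-1}(1-p)\big),\qquad 0<p<1, \tag{2}$$

where

$$a_{\mathbf x}=\frac{\mu_{0,H}(\mathbf x)-\mu_{0,D}(\mathbf x)}{\sigma_{0,D}},\qquad b_0=\frac{\sigma_{0,H}}{\sigma_{0,D}}.$$

Its usual summaries are the area $\mathrm{AUC}_{\mathbf x}=\int_0^1\mathrm{ROC}_{\mathbf x}(p)\,dp$ and the Youden index $YI_{\mathbf x}=\sup_{0<p<1}\{\mathrm{ROC}_{\mathbf x}(p)-p\}$.

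## 3. Functional covariates

In the functional partial linear model, the covariate $\mathbf X_j=(V_j,\mathbf Z_j)$ takes values in $\mathcal S=L^2(0,1)\times[0,1]^q$, and

$$\mu_{0,j}(V,\mathbf z)=\langle V,\beta_{0,j}\rangle+\eta_{0,j}(\mathbf z).$$

We observe the first $n_j$ terms of an i.i.d. sequence $(y_{j,i},\mathbf x_{j,i})$ following (1). Limits are taken as $n_D,n_H\to\infty$. The estimator of Bianco and Boente (2023) is built in three steps.

**Step 1.** Obtain estimators $\widehat\beta_j$, $\widehat\eta_j$ and $\widehat\sigma_j>0$, and set $\widehat\mu_j(V,\mathbf z)=\langle V,\widehat\beta_j\rangle+\widehat\eta_j(\mathbf z)$.

**Step 2.** Form the residuals $\widehat\epsilon_{j,i}=(y_{j,i}-\widehat\mu_j(\mathbf x_{j,i}))/\widehat\sigma_j$. Given a measurable $w:\mathbb R\to[0,1]$ and a possibly random cut-off $\gamma_{n_j}>0$, put

$$\widehat G_j(s)=\frac{\sum_{i=1}^{n_j}w_{j,i}\,\mathbb I_{\{\widehat\epsilon_{j,i}\le s\}}}{\sum_{i=1}^{n_j}w_{j,i}},\qquad w_{j,i}=w\left(\frac{\widehat\epsilon_{j,i}}{\gamma_{n_j}}\right). \tag{3}$$

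If all the weights vanish, $\widehat G_j$ may be any distribution function.

**Step 3.** Substitute these estimators in the formulas of Section 2. This defines $\widehat a_{\mathbf x}$, $\widehat b$, $\widehat{\mathrm{ROC}}_{\mathbf x}$, $\widehat{\mathrm{AUC}}_{\mathbf x}$ and $\widehat{YI}_{\mathbf x}$.

We keep their assumptions and labels.

- **A1** $G_H$ has a density that is positive on all of $\mathbb R$.
- **A2** $G_D$ is continuous.
- **A3** $\|\widehat G_j-G_j\|_\infty\xrightarrow{a.s.}0$ for $j=D,H$.
- **A4** For $j=D,H$, $\widehat\sigma_j\xrightarrow{a.s.}\sigma_{0,j}$, and $\widehat\mu_j(\mathbf x)\xrightarrow{a.s.}\mu_{0,j}(\mathbf x)$ for each fixed $\mathbf x\in\mathcal S$.

The null set in A4 may depend on $\mathbf x$.

**Theorem 1.** *Under A1 to A4, for every $\mathbf x\in\mathcal S$,*

(a) $\sup_{0<p<1}|\widehat{\mathrm{ROC}}_{\mathbf x}(p)-\mathrm{ROC}_{\mathbf x}(p)|\xrightarrow{a.s.}0$,

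(b) $\widehat{\mathrm{AUC}}_{\mathbf x}\xrightarrow{a.s.}\mathrm{AUC}_{\mathbf x}$,

(c) $\widehat{YI}_{\mathbf x}\xrightarrow{a.s.}YI_{\mathbf x}$.

The proof separates the errors due to $\widehat G_D$ and $\widehat G_H^{-1}$, as is customary for empirical ROC curves, see Hsieh and Turnbull (1996). It measures the quantile error on the probability scale, where that error is uniformly small.

**Remark 1.** Suppose, in addition, that $\mu_{0,H}-\mu_{0,D}$ is bounded on a set $\mathcal K\subset\mathcal S$ and that $\sup_{\mathcal K}|\widehat\mu_j-\mu_{0,j}|\xrightarrow{a.s.}0$ for $j=D,H$. The same proof then gives (a) to (c) uniformly over $\mathbf x\in\mathcal K$. The corresponding statement in the preprint version of Bianco et al. (2022, Theorem 1(iii)) also asks for a bounded density of $G_D$.

### 3.1. Consistency for basis estimators

We now turn to the verification of A3. We call $\widehat\beta_j$ and $\widehat\eta_j$ *basis estimators* if they are linear combinations, with random coefficients, of nonrandom functions $B^{(1)}_{j,1},\dots,B^{(1)}_{j,p_{1,j}}\in L^2(0,1)$ and nonrandom measurable functions $B^{(2)}_{j,1},\dots,B^{(2)}_{j,p_{2,j}}$ on $[0,1]^q$, respectively. The bases may change with $n_j$, as $B$-splines do. Consider the following conditions.

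- **D1′** $w$ is continuous at $0$ and $w(0)=1$.
- **D2** $G_j$ is continuous.
- **D3** $p_{1,j}+p_{2,j}=o(n_j)$.

Conditions D2 and D3 are those of Bianco and Boente (2023). Condition D1′ covers both kinds of weights that they allow: $w=\mathbb I_{[-1,1]}$ and the continuous weights of their assumption D1.

**Proposition 1.** *Fix $j\in\{D,H\}$ and let $\widehat\beta_j$ and $\widehat\eta_j$ be basis estimators. If A4, D1′, D2 and D3 hold for this $j$ and $\gamma_{n_j}\xrightarrow{a.s.}\infty$, then $\|\widehat G_j-G_j\|_\infty\xrightarrow{a.s.}0$.*

Hence, when these hypotheses hold in both populations and A1 is satisfied, conclusions (a) to (c) of Theorem 1 follow.

The proof draws on several known ideas.

- Comparing residuals directly with the true errors is standard for linear models of fixed dimension, see for instance Sen and Sen (2014).
- Lemma A.1 is the classical recursion of Schläfli for counting linear dichotomies, see Cover (1965).
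- The auxiliary sample in Lemma A.2 goes back to Vapnik and Chervonenkis (1971). Asking that one of the two samples miss a set entirely is the device of Haussler and Welzl (1987) and Blumer et al. (1989), used here with the roles of the samples exchanged. Related moment computations appear in Portier (2026) and Hanneke and Kontorovich (2026).

The conclusion of Lemma A.2 also follows from the VC inequality or from its relative versions, for which Portier (2026) gives a recent elementary proof. We do not use them. Since our set has vanishing probability, the random signs and sub-Gaussian bounds behind those inequalities can be replaced by $2^k\binom nk\le\binom{2n}k$.

**Remark 2.** If $\|\widehat\beta_j-\beta_{0,j}\|_{L^2}+\|\widehat\eta_j-\eta_{0,j}\|_\infty\xrightarrow{a.s.}0$, then Proposition 1 holds without the basis structure and without D3, and its proof needs neither lemma. Boente et al. (2020) give conditions under which spline $MM$-estimators converge in this sense.

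## 4. Final comments

The proof of Proposition 1 shows where each assumption acts. The weight function matters only near the origin, and the independence of errors and covariates is never used. The dimension of the bases serves only to transfer accuracy at a fixed covariate value to accuracy at most of the design points.

This transfer does not follow from A4 alone. Suppose that $\mathbf Z_j$ has no atoms, and take $\widehat\beta_j=\beta_{0,j}$, $\widehat\sigma_j=\sigma_{0,j}$ and $\widehat\eta_j=\eta_{0,j}+\sigma_{0,j}\mathbb I_{\{\mathbf z_{j,1},\dots,\mathbf z_{j,n_j}\}}$. Then A4 holds, yet every residual equals $\epsilon_{j,i}-1$.

## A. Proofs

Beyond elementary analysis, we use only Fubini's theorem, Markov's inequality, the Borel–Cantelli lemma and the classical Glivenko–Cantelli theorem. The last states that the empirical distribution function of i.i.d. real variables converges uniformly to their distribution function, almost surely.

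Distribution functions are extended to the compact interval $[-\infty,\infty]$ by their limits. If $F$ is a continuous distribution function, then

$$(a,b,s)\mapsto F(a+bs)\quad\text{is continuous on }\mathbb R\times(0,\infty)\times[-\infty,\infty]. \tag{A.1}$$

**Proof of Theorem 1.** By A1, $G_H$ is a homeomorphism from $[-\infty,\infty]$ onto $[0,1]$. By A2 and (A.1), the function $\Psi(a,b,u)=G_D(a+b\,G_H^{-1}(u))$ is therefore continuous on $\mathbb R\times(0,\infty)\times[0,1]$.

Write $\Delta_j=\|\widehat G_j-G_j\|_\infty$. Given $p\in(0,1)$, let $c=\widehat G_H^{-1}(1-p)$ and $u=G_H(c)$. We have $\widehat G_H(c-)\le1-p\le\widehat G_H(c)$, and both bounds lie within $\Delta_H$ of $u$. Thus $|u-(1-p)|\le\Delta_H$. Since $c=G_H^{-1}(u)$,

$$|\widehat{\mathrm{ROC}}_{\mathbf x}(p)-\mathrm{ROC}_{\mathbf x}(p)|\le\Delta_D+\big|\Psi(\widehat a_{\mathbf x},\widehat b,u)-\Psi(a_{\mathbf x},b_0,1-p)\big|.$$

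The two arguments of $\Psi$ are at distance at most $|\widehat a_{\mathbf x}-a_{\mathbf x}|+|\widehat b-b_0|+\Delta_H$. This bound is free of $p$ and, like $\Delta_D$, tends to zero almost surely by A3 and A4. Uniform continuity of $\Psi$ on $[a_{\mathbf x}-1,a_{\mathbf x}+1]\times[b_0/2,2b_0]\times[0,1]$ gives (a). The errors in (b) and (c) are at most the supremum in (a). □

**Proof of Remark 1.** On $\mathcal K$, $|a_{\mathbf x}|$ is bounded by some $M$, and $\widehat a_{\mathbf x}\to a_{\mathbf x}$ uniformly, almost surely. Repeat the proof above with $[-M-1,M+1]$ as the first interval. □

Two lemmas prepare the proof of Proposition 1. The *trace* of a real function $f$ on points $\mathbf x_1,\dots,\mathbf x_m$, not necessarily distinct, is the set $\{i\le m:f(\mathbf x_i)>0\}$.

**Lemma A.1.** *Let $0<t\le1$. The members of a $d$-dimensional vector space $L$ of real functions have at most $t^{-d}(1+t)^m$ different traces on any $m$ points.*

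**Proof.** We use induction on $m$, the case $m=0$ being clear. Each trace on the first $m-1$ points extends to the $m$ points in one or two ways. Suppose it extends in two ways, through $f,g\in L$ with $f(\mathbf x_m)>0\ge g(\mathbf x_m)$. Some convex combination of $f$ and $g$ vanishes at $\mathbf x_m$, and it has the same trace as $f$ and $g$ on the first $m-1$ points. That trace thus comes from the subspace $\{h\in L:h(\mathbf x_m)=0\}$, which has dimension $d-1$. The total number of traces is therefore at most

$$t^{-d}(1+t)^{m-1}+t^{-(d-1)}(1+t)^{m-1}=t^{-d}(1+t)^m.\qquad\square$$

**Lemma A.2.** *Let $\mathbf x_1,\mathbf x_2,\dots$ be i.i.d. with law $P$. Let $L_n$ be nonrandom vector spaces of measurable functions, of dimensions $d_n=o(n)$, and let $f_n\in L_n$ have random coefficients, which may depend on the sample. Put $A_n=\{\mathbf x:f_n(\mathbf x)>0\}$ and $N_n=\#\{i\le n:\mathbf x_i\in A_n\}$. If $P(A_n)\xrightarrow{a.s.}0$, then $N_n/n\xrightarrow{a.s.}0$.*

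**Proof.** Fix $n$ and $t\in(0,1]$. Append to $\mathbf x_1,\dots,\mathbf x_n$ another $n$ i.i.d. points with law $P$, independent of the sample and of $f_n$. Let $\mathcal T$ be the family of traces of $L_n$ on these $2n$ points.

For $I\subset\{1,\dots,2n\}$, the event $\{I\in\mathcal T\}$ is measurable. Indeed, by rescaling, it says that for some integer $r$, a coefficient vector of norm at most $r$ gives values $\ge1$ on $I$ and $\le0$ off $I$. For each $r$, this is a closed condition on the values of a basis at the points. Since the $2n$ points are i.i.d., $\mathbb P(I\in\mathcal T)$ depends only on $k=|I|$. Call it $\tau_k$.

Given the sample and $f_n$, all the new points avoid $A_n$ with probability $(1-P(A_n))^n$. When they do, the trace of $f_n$ is a subset of $\{1,\dots,n\}$ of size $N_n$. Hence

$$\begin{aligned}
\mathbb E\big[2^{N_n}(1-P(A_n))^n\big]&\le\mathbb E\sum_{I\in\mathcal T,\ I\subset\{1,\dots,n\}}2^{|I|}=\sum_{k=0}^n2^k\binom nk\tau_k\\
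&\le\sum_{k=0}^{2n}\binom{2n}k\tau_k=\mathbb E|\mathcal T|\le t^{-d_n}(1+t)^{2n}.
\end{aligned}$$

The second inequality holds because $2(n-i)\le2n-i$ for $0\le i<k$, and the last one is Lemma A.1.

By Markov's inequality, the variable in brackets exceeds $n^2$ times this bound with probability at most $n^{-2}$. Apply the Borel–Cantelli lemma and take $n$th roots. Almost surely, for all large $n$,

$$2^{N_n/n}\,(1-P(A_n))\le n^{2/n}\,t^{-d_n/n}\,(1+t)^2.$$

Thus $\limsup_n2^{N_n/n}\le(1+t)^2$ almost surely. Let $t\to0$ along a sequence. □

**Proof of Proposition 1.** We drop the index $j$ and write $P$ for the law of $\mathbf X$. Put $h_n=(\widehat\mu-\mu_0)/\sigma_0$ and $r_n=\widehat\sigma/\sigma_0$, so that

$$\epsilon_i=h_n(\mathbf x_i)+r_n\,\widehat\epsilon_i. \tag{A.2}$$

*The fit.* Fix $\delta>0$. The function $h_n$ is jointly measurable in the outcome and in $\mathbf x$. By A4 and Fubini's theorem, almost surely $h_n\to0$ $P$-almost everywhere, and hence $P(|h_n|>\delta)\to0$. Both $h_n-\delta$ and $-h_n-\delta$ lie in the nonrandom space spanned by $1$, $\mu_0$ and the functions $\langle V,B^{(1)}_\ell\rangle$ and $B^{(2)}_\ell(\mathbf z)$. Its dimension is at most $p_1+p_2+2=o(n)$. Applying Lemma A.2 to each of the two functions gives

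$$\pi_n(\delta):=\frac1n\,\#\{i\le n:|h_n(\mathbf x_i)|>\delta\}\xrightarrow{a.s.}0. \tag{A.3}$$

*The residuals.* Let $G_n$ and $\widetilde G$ be the unweighted empirical distribution functions of the errors and of the residuals, respectively. By (A.2), for every $s$,

$$G_n(r_ns-\delta)-\pi_n(\delta)\le\widetilde G(s)\le G_n(r_ns+\delta)+\pi_n(\delta).$$

With $\kappa(a,b)=\sup_s|G(a+bs)-G(s)|$, it follows that

$$\|\widetilde G-G\|_\infty\le\pi_n(\delta)+\|G_n-G\|_\infty+\max\{\kappa(\delta,r_n),\kappa(-\delta,r_n)\}.$$

The first two terms tend to zero almost surely, by (A.3) and the Glivenko–Cantelli theorem. By D2, (A.1) and the compactness of $[-\infty,\infty]$, the function $\kappa$ is continuous. Moreover, $\kappa(0,1)=0$ and $r_n\xrightarrow{a.s.}1$. Letting $n\to\infty$ and then $\delta\to0$ along a sequence, we get $\|\widetilde G-G\|_\infty\xrightarrow{a.s.}0$.

*The weights.* By (3), $\sum_iw_i\big(\mathbb I_{\{\widehat\epsilon_i\le s\}}-\widehat G(s)\big)=0$. So, for all $s$ and all $M>0$,

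$$\begin{aligned}
|\widetilde G(s)-\widehat G(s)|&=\Big|\frac1n\sum_{i=1}^n(1-w_i)\big(\mathbb I_{\{\widehat\epsilon_i\le s\}}-\widehat G(s)\big)\Big|\le\frac1n\sum_{i=1}^n(1-w_i)\\
&\le\sup_{|u|\le M/\gamma_n}\{1-w(u)\}+\widetilde G(-M)+1-\widetilde G(M).
\end{aligned}$$

The last bound is free of $s$. By D1′ and $\gamma_n\xrightarrow{a.s.}\infty$, it converges almost surely to $G(-M)+1-G(M)$. Letting $M\to\infty$ gives $\|\widetilde G-\widehat G\|_\infty\xrightarrow{a.s.}0$, and the result follows. □

**Proof of Remark 2.** The basis structure and D3 were used only to obtain (A.3). Now $|h_n(\mathbf x_i)|\le\rho_n(1+\|V_i\|_{L^2})$ for all $i$, where $\rho_n\xrightarrow{a.s.}0$. For each integer $M$, $\pi_n(\delta)$ is therefore eventually at most the fraction of indices $i\le n$ with $\|V_i\|_{L^2}>M$. This fraction converges almost surely to $\mathbb P(\|V\|_{L^2}>M)$. Letting $M\to\infty$ gives (A.3). □
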